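# Two Bayesians and the price of agreement

Claude

*Autonomous unpublished manuscript*

## Summary

Two Bayesians with the same prior observe independent samples of size $n$ from a density $f_0$. We ask how small the expected Kullback–Leibler divergence $D_n$ between their posteriors can be. Assume Kullback–Leibler support and a local regularity condition on likelihood ratios. We show that a posterior which contracts at rate $n^{-\alpha}$, with $\alpha<1/2$, but not at rate $n^{-1/2}$, has $\limsup D_n\geqslant\alpha$. The bound is attained. Under the same assumptions, $D_n\to0$ forces the posterior to contract either faster than $n^{-1/2}$ or more slowly than every power of $n$.

We then ask at how many true values $D_n$ can tend to zero, for priors with full support in the $d$-variate normal location model. For $d=1$ these values form a Lebesgue-null set. For each $d\geqslant2$ we construct a prior under which $D_n\to0$ at Lebesgue-almost every true value, although smooth averages of $D_n$ over the true value always tend to $d$.

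*Some key words:* Bayesian consistency; Contraction rate; Kullback–Leibler divergence; Merging of opinions; Replicability; Superefficiency.

## 1. Introduction

The classical theory of merging concerns two Bayesians who have different priors and see the same data. Blackwell & Dubins (1962) obtained merging of predictions under absolute continuity, and Diaconis & Freedman (1986) related a weaker form of merging to consistency. Walker et al. (2005) reversed the arrangement, giving the two Bayesians one prior and independent samples from one density. They showed that, under the support condition of Schwartz (1965), a failure of Hellinger consistency makes the divergence between the two posteriors of order at least $n$ infinitely often. They traced such failures, exemplified in Barron et al. (1999), to densities that track the data. Recent work on data tracking has concentrated on conditions for consistency and for its failure (Bariletto & Walker, 2025, 2026).

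The expected divergence has appeared elsewhere in other forms. It equals $n$ times the gap between the out-of-sample and in-sample log losses of a posterior draw. Aminian et al. (2021) identify this gap with a symmetrised information, and Watanabe (2009) gives its asymptotic behaviour in analytic parametric models. Information quantities of this kind yield upper bounds on estimation error (Khribch & Alquier, 2024). Huggins & Miller (2024) study the overlap of credible sets from independent samples. In learning theory, replicable procedures are built by randomised rounding for a prescribed accuracy (Impagliazzo et al., 2022); see Moran et al. (2023) for related notions of stability. We know of no earlier treatment of the least disagreement that a single prior can maintain, at a fixed true density, as the sample size grows.

The present paper addresses that question. Consistency does not make the two posteriors merge: a normal prior for a normal mean in $\mathbb R^d$ gives $D_n\to d$. One can do better, but at a price. For regular priors, defined in §2, we show that disagreement limits the speed at which a posterior approaches the truth, and we find the exact exchange rate between the two.

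Given that merging is so costly, one might expect it to be confined to a null set of true values, as superefficiency is (Le Cam, 1953). In the normal location model this is correct in dimension one and false in every higher dimension.

## 2. Notation and some basic facts

Densities are taken with respect to a measure $\lambda$ on a complete separable metric space $\mathbb X$. Observations are independent with density $f_0$ and law $P_0$, and $E$ denotes expectation over them. We write $\mu(\phi)=\int\phi\,d\mu$ and
$$
d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2d\lambda,\qquad r(f)=d_H(f,f_0),\qquad K(f)=\int f_0\log(f_0/f)\,d\lambda .
$$
Recall that $r^2\leqslant K$. For a prior $\Pi$, let $p(\varepsilon)=\Pi(K<\varepsilon)$. The density $f_0$ is in the Kullback–Leibler support of $\Pi$ if $p(\varepsilon)>0$ for all $\varepsilon>0$.

The posterior is $\Pi_n(df)=R_n(f)\Pi(df)/I_n$, where $R_n(f)=\prod_{i\leqslant n}f(X_i)/f_0(X_i)$ and $I_n=\Pi(R_n)$. Its expectation is the probability measure $M_n=E(\Pi_n)$. Let $D_K(\mu,\nu)=\mu\{\log(d\mu/d\nu)\}$ be the Kullback–Leibler divergence. If $\Pi_n^{(1)}$ and $\Pi_n^{(2)}$ are the posteriors from two independent samples, we put
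$$
D_n=E\{D_K(\Pi_n^{(2)},\Pi_n^{(1)})\},\qquad \Delta=\limsup_n D_n .
$$
We say that the two Bayesians *merge* at $f_0$ if $\Delta=0$. By Pinsker's inequality, the expected total variation distance between their posteriors then tends to zero.

We call $\Pi$ *regular* at $f_0$ if $f_0$ is in its Kullback–Leibler support and, for each $\varepsilon>0$, there are a measurable set $U$ of densities and a function $b:\mathbb X\to[0,\infty)$ with the following properties. First, $\Pi_n(U)\to1$ almost surely. Secondly, for all $f,g\in U\cup\{f_0\}$,
$$
e^{-b}f_0\leqslant f\leqslant e^bf_0,\qquad P_0(e^{2b})\leqslant1+\varepsilon,\qquad \int(f^{1/2}-g^{1/2})^2e^{2b}d\lambda\leqslant(1+\varepsilon)d_H^2(f,g). \tag{1}
$$
No condition is imposed on the dimension of the model, or on the smoothness of the prior.

*Example* 1: *Uniform consistency.* Under the support condition, any posterior that is almost surely consistent for $\sup_x|\log\{f(x)/f_0(x)\}|$ is regular, with $b$ constant. By Schwartz's theorem, this covers every such prior on a finite sample space with $f_0>0$. It also covers every such prior on a bounded equicontinuous family of densities on $[0,1]^d$, with $f_0$ continuous and positive.

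*Example* 2: *Normal location.* Let $f_\theta$ be the $N_d(\theta,I)$ density. Every prior is regular at every point $\theta_0$ of its support. Indeed, take $U=\{|\theta-\theta_0|\leqslant\kappa\}$ and $b(x)=\kappa|x-\theta_0|+\kappa^2$. Schwartz's theorem gives $\Pi_n(U)\to1$. On $U$,
$$
|f_\theta^{1/2}-f_{\theta'}^{1/2}|\leqslant|\theta-\theta'|\,(|x-\theta_0|+\kappa)\,e^{b/2}f_0^{1/2},
$$
and $d_H$ is comparable to Euclidean distance. Hence (1) holds for small $\kappa$, by dominated convergence.

In this model the posterior depends only on the sample mean $y$. Denote it by $\Pi_{n,y}$ and its mean by $m_n(y)$. The moment $\Pi_{n,y}(|\theta-y|^2)$ decreases in $n$, and Jensen's inequality at $n=1$ gives
$$
\Pi_{n,y}(|\theta-y|^2)\leqslant-4\log\int e^{-|\theta-y|^2/2}\,\Pi(d\theta)\leqslant C(1+|y|^2). \tag{2}
$$
The two divergences between $\Pi_{n,y}$ and $\Pi_{n,y'}$ sum to $n\langle y-y',m_n(y)-m_n(y')\rangle$. Gaussian integration by parts, as in Stein (1981), therefore yields
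$$
D_n(\theta_0)=E\{\operatorname{div}m_n(\bar X)\}=nE\{\operatorname{tr}\operatorname{cov}(\theta\mid\bar X)\}. \tag{3}
$$

## 3. Agreement and its limits

### 3·1. *Disagreement and the speed of learning*

The function $(1-r/a)^+$ measures how far a density has penetrated the Hellinger ball of radius $a$ around $f_0$. Our first result says that the posterior can advance into such a ball only by accumulating disagreement.

**Theorem 1.** *Let $\Pi$ be regular at $f_0$. For each $\varepsilon>0$ there is an $n_0$ such that, for all $N>n\geqslant n_0$ and all $a>0$,*
$$
M_N\{(1-r/a)^+\}-M_n\{(1-r/a)^+\}\leqslant(1+\varepsilon)\sum_{t=n+1}^N\frac{D_t}{t}+\varepsilon .
$$

All theorems, and the corollary below, are proved in the Appendix. When $\Delta<1/2$, the inequality excludes a whole range of contraction rates.

**Theorem 2.** *Let $\Pi$ be regular at $f_0$, and suppose that $\Delta<1/2$. Then exactly one of the following holds, with convergence in probability.*

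(a) *For every $L_n\to\infty$, we have $\Pi_n(r>L_nn^{-1/2})\to0$. If $\Delta=0$, then moreover $\Pi_n(r>\varepsilon n^{-1/2})\to0$ for every $\varepsilon>0$.*

(b) *For every $\beta>\Delta$, we have $\Pi_n(r\leqslant n^{-\beta})\to0$.*

Thus a regular posterior that contracts at rate $n^{-\alpha}$, with $\alpha<1/2$, but not at rate $n^{-1/2}$, has $\Delta\geqslant\alpha$. An exact rate such as $n^{-1/2}\log n$ requires $\Delta\geqslant1/2$. Both alternatives can be read from the prior.

**Corollary 1.** *Under the assumptions of Theorem* 2, *the following hold for all small $\varepsilon$.*

*In case* (a), *$p(\varepsilon)\geqslant\varepsilon^c$ for some constant $c$. If also $\Delta=0$, then $p$ is slowly varying, that is $p(2\varepsilon)/p(\varepsilon)\to1$ as $\varepsilon\to0$.*

*In case* (b), *$p(\varepsilon)\leqslant\exp(-\varepsilon^{-q})$ for each fixed $q>0$ with $2\Delta(q+1)<1$.*

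Two Bayesians with a regular prior can therefore merge only if that prior is extremely heavy at the truth, an atom being the limiting case, or extremely light there.

### 3·2. *Sharpness*

*Example* 3: *The bound is attained.* In Example 2, take $d=1$, $\theta_0=0$ and a prior density proportional to $e^{-\psi(\theta)}$ on $(0,1)$, with $\psi$ convex. Let $\theta_n$ be the posterior mode when $y=0$.

The negative log posterior has second derivative at least $n$. Hence its minimiser lies within $|y|$ of $\theta_n$, and the posterior mean squared distance from that minimiser is at most $1/n$. It follows that $\theta=\theta_n+O_p(n^{-1/2})$ under $M_n$. The inequality of Brascamp & Lieb (1976) bounds the variance of a density $e^{-V}$, with $V''>0$, by the mean of $1/V''$. With (3), this gives
$$
D_n\leqslant M_n\{(1+\psi''/n)^{-1}\}.
$$

For $\psi(\theta)=\theta^{-q}$, put $\alpha=1/(q+2)$. Then $\theta_n=(q/n)^{\alpha}$ and $\psi''(\theta)/n\to q+1$ under $M_n$, so $\Delta\leqslant\alpha$. Theorem 2 gives the reverse inequality. Hence every $\alpha\in(0,1/2)$ occurs simultaneously as the contraction exponent and as the value of $\Delta$.

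For $\psi(\theta)=e^{1/\theta}$, we have $\theta_n\sim1/\log n$ and $\psi''(\theta_n)/n\geqslant1/\theta_n$. A perturbation of order $n^{-1/2}$ changes $\psi''$ by a factor tending to one, so $D_n\to0$. The two Bayesians merge although the prior has no atom.

*Example* 4: *Regularity cannot be dropped.* Let $f_\theta$ be uniform on $[0,1+\theta]$, with prior density proportional to $e^{-1/\theta}$ on $(0,1)$. Under $f_0$ the likelihood is $(1+\theta)^{-n}$ whatever the data, so $D_n=0$. Yet $\log p(\varepsilon)\sim-1/\varepsilon$, which fits neither case of Corollary 1.

### 3·3. *The set on which two Bayesians merge*

Example 3 produces merging at one point, chosen in advance. We now ask how large the set of such points can be in the normal location model. There are two obstructions.

**Theorem 3.** *In the $d$-variate normal location model, let $\Pi$ have support $\mathbb R^d$.*

(i) *For every smooth, compactly supported probability density $\chi$,*
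$$
\int\chi(\theta)D_n(\theta)\,d\theta\to d .
$$
*Moreover, $\Delta(\theta)\geqslant d$ outside a meagre set.*

(ii) *If $d=1$, the set $\{\theta:\Delta(\theta)=0\}$ is Lebesgue-null.*

Part (i) says that a prior can move disagreement around but cannot reduce its average. From dimension two onwards, it can move all of it out of the way of almost every true value.

**Theorem 4.** *In the normal location model with $d\geqslant2$, there is a prior with no atoms and with support $\mathbb R^d$ such that $D_n(\theta)\to0$ for Lebesgue-almost every $\theta$.*

The starting point of the construction is the familiar observation that rounding to a grid is replicable away from the cell boundaries. A consistent posterior must, however, pass from each grid to a finer one. If it jumps, the two Bayesians may jump at different sample sizes. We therefore place the prior on segments joining successive grids, along which the posterior travels while remaining much narrower than $n^{-1/2}$.

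The posterior follows such a path only while the path approaches the truth. Refining a grid in one coordinate sometimes moves away from the truth, so we compensate by slow progress in another coordinate. The two coordinates then exchange roles. This is where $d\geqslant2$ is used.

## 4. Connecting ideas

Theorems 2 and 4 describe the same phenomenon from opposite sides. In the normal location model, slow variation of $p$ implies that the prior mass of a ball of radius $w$, divided by $w^d$, tends to infinity as $w\to0$. By the differentiation theorem for measures, this happens only on a Lebesgue-null set. At almost every point of merging, therefore, alternative (b) holds. The prior of Theorem 4 is consistent everywhere, but almost everywhere it learns more slowly than any power of $n$. No other prior could achieve the same agreement at a polynomial rate.

Our results concern expected divergence, and Theorems 3 and 4 are proved only for normal location. We have not settled whether $\Delta\geqslant1$ almost everywhere when $d=1$, or whether Theorem 4 extends to all smooth families of dimension at least two.

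## Appendix

### *Proofs*

Write $\ell_f=\log(f/f_0)$ and $J(\mu,\nu)=D_K(\mu,\nu)+D_K(\nu,\mu)$. Let $\mu^x$ be the Bayes update of $\mu$ by one observation $x$, and let $X,Y$ be fresh independent observations. Define
$$
\bar\Pi_n(df)\propto e^{-nK(f)}\Pi(df),\qquad Z_n=\log R_n+nK .
$$
The letter $C$ denotes a constant that may change from line to line.

The identities in the first lemma are of the kind given by Aminian et al. (2021). We include a proof to cover integrability.

**Lemma A1.** *If $f_0$ is in the Kullback–Leibler support of $\Pi$ and $D_n<\infty$, then*
$$
D_n=\tfrac n2E\{J(\Pi_{n-1}^X,\Pi_{n-1}^Y)\}=E\{J(\Pi_n,\bar\Pi_n)\}.
$$
*If $\Delta<\infty$, the sequences $M_n$ and $\bar\Pi_n$ are mutually contiguous.*

*Proof.* We have $P_0|\ell_f|\leqslant K(f)+2$. Jensen's inequality on $\{K<1\}$, together with $E(I_n)\leqslant1$, shows that $\log I_n$ is integrable.

We use the inequality $\mu(\phi)\leqslant D_K(\mu,\nu)+\log\nu(e^\phi)$, valid for $\phi\geqslant0$, with $\mu=\Pi_n^{(2)}$ and $\nu=\Pi_n^{(1)}$. The choice $\phi=(\log R_n^{(1)})^-$ gives
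$$
nE\{\Pi_n(K)\}\leqslant D_n+E\{\log(1+1/I_n)\}<\infty .
$$
The choice $\phi(f)=\ell_f(X_i^{(2)})^+$ gives $E[\Pi_n\{\ell_f(X_i)^+\}]\leqslant D_n+\log2$. Also $\Pi_n\{(\log R_n)^-\}\leqslant|\log I_n|+1$. Thus every term below is integrable.

Each divergence $J$ is the difference of two means of a log likelihood ratio, in which normalising constants cancel. Independence gives
$$
2D_n=E\{(\Pi_n^{(1)}-\Pi_n^{(2)})(\log R_n^{(1)}-\log R_n^{(2)})\}=2E\{\Pi_n(Z_n)\}.
$$
In the same way,
$$
E\{J(\Pi_{n-1}^X,\Pi_{n-1}^Y)\}=2E[\Pi_n\{\ell_f(X_n)+K(f)\}],
$$
which equals $2D_n/n$ by exchangeability. Since $d\Pi_n/d\bar\Pi_n\propto e^{Z_n}$ and $E\{\bar\Pi_n(Z_n)\}=0$, we also have $E\{J(\Pi_n,\bar\Pi_n)\}=E\{\Pi_n(Z_n)\}$.

Finally, convexity gives $J(M_n,\bar\Pi_n)\leqslant D_n$. Bounded divergences in both directions imply mutual contiguity. □

Fix $U$ and $b$ satisfying (1) with $\varepsilon\leqslant1$. For $f,g\in U$, put $\xi_f=(f/f_0)^{1/2}$ and
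$$
\Phi_{fg}(x,y)=\{\xi_f(x)\xi_g(y)-\xi_f(y)\xi_g(x)\}^2,\qquad W(x,y)=e^{-b(x)-b(y)} .
$$

**Lemma A2.** *There is a universal constant $C$ such that, for every measurable $G\subset\mathbb X$,*
$$
E\{\Phi_{fg}(X,Y)W(X,Y);\ X\in G,\ Y\in G\}\geqslant(2-C\varepsilon)d_H^2(f,g)-CP_0(G^c).
$$

*Proof.* Let $\omega=\xi_f-\xi_g$ and $v=P_0(\omega^2)=d_H^2(f,g)$. Then $v\leqslant P_0(e^b-1)\leqslant\varepsilon$ and $E(\Phi_{fg})=2v-v^2/2$. Also
$$
\Phi_{fg}(x,y)\leqslant2\omega^2(x)e^{b(y)}+2\omega^2(y)e^{b(x)} .
$$
By symmetry, inserting $W$ and restricting to $G\times G$ reduces $E(\Phi_{fg})$ by at most
$$
4E\big[\omega^2(X)e^{b(Y)}\{e^{b(X)+b(Y)}-1+\mathbb I_{G^c}(X)+\mathbb I_{G^c}(Y)\}\big].
$$
By (1), the part involving $e^{b(X)+b(Y)}-1$ is at most $12\varepsilon v$. For the first indicator, note that $\omega^2\leqslant e$ on $\{b\leqslant1\}$, while $P_0(\omega^2;b>1)\leqslant\varepsilon v$. For the second, use $P_0(e^b;G^c)\leqslant\varepsilon+P_0(G^c)$. These bounds give the claim. □

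*Proof of Theorem* 1. We may assume that the sum in the statement is finite. Let $h=(1-r/a)^+$ and take $\varepsilon$ small. For a probability measure $\mu$ on $U$, put
$$
S(\mu)=\iint d_H^2(f,g)\,\mu(df)\mu(dg),\qquad q(x)=\int\xi_f^2(x)\,\mu(df),\qquad c(f)=P_0(\xi_f^2/q).
$$

We first bound the expected effect of one observation. Since $\mu(c)=1$,
$$
E\{\mu^X(h)\}-\mu(h)=\operatorname{cov}_\mu(h,c).
$$
Because $P_0(\xi_f^2)=1$, we have $c(f)-c(g)=P_0\{(\xi_f^2-\xi_g^2)(1-q)/q\}$. The absolute value of the integrand is at most
$$
4e^{2b}|\xi_f-\xi_g|\int|\xi_{f'}-1|\,\mu(df').
$$
Hence (1) and the Cauchy–Schwarz inequality give $|c(f)-c(g)|\leqslant4(1+\varepsilon)d_H(f,g)\mu(r)$.

Next,
$$
\mu(r)^2\operatorname{var}_\mu(h)\leqslant\operatorname{var}_\mu(r)\leqslant S(\mu)/2 .
$$
If $\mu(r)\leqslant a$, the first inequality holds because $h$ is a $1/a$-Lipschitz function of $r$. If $\mu(r)>a$, it holds because $0\leqslant h\leqslant\{1-r/\mu(r)\}^+$. Writing the covariance as half a double integral of differences, and using the Cauchy–Schwarz inequality again, we obtain
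$$
E\{\mu^X(h)\}-\mu(h)\leqslant2(1+\varepsilon)S(\mu). \tag{A1}
$$

We now bound $S$ by disagreement. With $A=\xi_f^2(x)\xi_g^2(y)$ and $B=\xi_f^2(y)\xi_g^2(x)$, symmetrisation gives
$$
J(\mu^x,\mu^y)=\frac12\iint\frac{(A-B)\log(A/B)}{q(x)q(y)}\,d\mu\,d\mu\geqslant2W(x,y)\iint\Phi_{fg}(x,y)\,d\mu\,d\mu .
$$
Here we used $(A-B)\log(A/B)\geqslant4(A^{1/2}-B^{1/2})^2$.

Let $\mu_t=\Pi_t(\cdot\mid U)$ and $G_t=\{x:\Pi_t^x(U)\geqslant1-\varepsilon\}$. For $x,y\in G_t$, the chain rule for $D_K$ gives $J(\Pi_t^x,\Pi_t^y)\geqslant(1-\varepsilon)J(\mu_t^x,\mu_t^y)$. Write $E_t$ for expectation given the first $t$ observations. Lemma A2 and (A1) imply
$$
E_t\{\mu_{t+1}(h)\}-\mu_t(h)\leqslant\tfrac12(1+C\varepsilon)E_t\{J(\Pi_t^X,\Pi_t^Y)\}+CP_0(G_t^c).
$$

Let $\tau$ be the first $t\geqslant n$ at which $\Pi_t(U)<1-\varepsilon$. Multiply the last inequality by the indicator of $\{\tau>t\}$, take expectations and sum over $n\leqslant t<N$. Since $E\{P_0(G_t^c);\tau>t\}=\operatorname{pr}(\tau=t+1)$, Lemma A1 yields
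$$
E\{\mu_{N\wedge\tau}(h)-\mu_n(h)\}\leqslant(1+C\varepsilon)\sum_{t=n+1}^N\frac{D_t}t+C\operatorname{pr}(\tau<\infty).
$$
On $\{\tau=\infty\}$ we have $|\mu_t(h)-\Pi_t(h)|\leqslant\varepsilon$ for all $t\geqslant n$. By regularity, $\operatorname{pr}(\tau<\infty)\to0$ as $n\to\infty$. None of these bounds depends on $a$ or $N$, and the theorem follows on renaming $\varepsilon$. □

**Lemma A3.** *If $\Pi$ is regular at $f_0$ and $\Delta<\infty$, there are nonrandom densities $g_n$ in the model such that $n^{1/2}d_H(f,g_n)$ is bounded in probability under both $\bar\Pi_n$ and $M_n$.*

*Proof.* Let $L=\log(d\Pi_n/d\bar\Pi_n)$. Since $\bar\Pi_n(e^L)=1$, we have $\bar\Pi_n(|L|)\leqslant D_K(\bar\Pi_n,\Pi_n)+2$. Lemma A1 therefore gives, for large $n$,
$$
\iint E|Z_n(f)-Z_n(g)|\,\bar\Pi_n(df)\bar\Pi_n(dg)\leqslant2D_n+4. \tag{A2}
$$

Fix $U$ corresponding to a small $\varepsilon$, and let $f,g\in U$. The variance $\sigma^2$ of $(\ell_f-\ell_g)(X)$ is $\frac12E\{\log^2(A/B)\}$, with $A$ and $B$ as above evaluated at $(X,Y)$. Thus Lemma A2 gives
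$$
\sigma^2\geqslant2E(\Phi_{fg}W)\geqslant d_H^2(f,g).
$$
Also $(\ell_f-\ell_g)^4\leqslant16e^{2b}(\xi_f-\xi_g)^2$, so the fourth central moment is at most $C\sigma^2$.

Put $x=n^{1/2}\sigma$. The centred sum $Z_n(f)-Z_n(g)$ has second moment $x^2$ and fourth moment at most $3x^4+Cx^2$. By Hölder's inequality, its first absolute moment is at least $x^2/(3x^2+C)^{1/2}$, which increases to infinity with $x$.

Contiguity gives $\bar\Pi_n(U)\to1$. Hence (A2) shows that $n^{1/2}d_H(f,g)$ is bounded in probability under $\bar\Pi_n\times\bar\Pi_n$. For a sufficiently large constant $L_0$ we can then choose $g_n$ with $\bar\Pi_n\{d_H(f,g_n)\leqslant L_0n^{-1/2}\}>1/2$. The triangle inequality proves the claim for $\bar\Pi_n$, and contiguity proves it for $M_n$. □

*Proof of Theorem* 2. Put $\rho_n=r(g_n)$ and $u_n=n^{1/2}\rho_n$.

Suppose first that $u_n$ is bounded. Lemma A3 gives the first assertion of (a). If $\Delta=0$, apply Theorem 1 with $a=\varepsilon n^{-1/2}$ and $N=kn$, for a fixed integer $k$. The sum of the $D_t/t$ tends to zero, so
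$$
\liminf_nM_n\{(1-r/a)^+\}\geqslant\liminf_nM_{kn}\{(1-r/a)^+\}.
$$
The right-hand side tends to one as $k\to\infty$. This proves the second assertion.Suppose now that $u_n$ is unbounded. Fix $\beta\in(\Delta,1/2)$, and choose $\eta>0$ so small that
$$
\Delta\log(1+\eta)<1-(1+\eta)^{-\beta}.
$$
Given $\varepsilon>0$, choose $L$ such that $M_n(|r-\rho_n|>Ln^{-1/2})\leqslant\varepsilon$ for all large $n$. If $n$ is large and $u_n\geqslant L/\varepsilon$, then $h=(1-r/\rho_n)^+$ satisfies
$$
M_n(h)\leqslant2\varepsilon,\qquad M_N(h)\geqslant1-\rho_N/\rho_n-2\varepsilon\quad(N>n).
$$
Theorem 1 gives
$$
1-\rho_N/\rho_n\leqslant(1+\varepsilon)(\Delta+\varepsilon)\log(N/n)+5\varepsilon .
$$
Let $n'=\lceil(1+\eta)n\rceil$. For sufficiently small $\varepsilon$ and large $n$, we conclude that
$$
\rho_N\geqslant(1+\eta)^{-\beta}\rho_n\qquad(n<N\leqslant n').
$$
In particular, $(n')^\beta\rho_{n'}\geqslant n^\beta\rho_n$. Since $\beta<1/2$, it follows that $u_{n'}\geqslant u_n$, so the argument can be repeated from $n'$. Starting from one suitable $n$ and iterating gives $\liminf N^\beta\rho_N>0$.

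As $\beta$ can be arbitrarily close to $\Delta$, Lemma A3 yields (b). The two alternatives are incompatible because $\Delta<1/2$. □

*Proof of Corollary* 1. By contiguity, the conclusions of Theorem 2 also hold for $\bar\Pi_n$. On $U$,
$$
K(f)=P_0(e^{\ell_f}-1-\ell_f)\leqslant2P_0\{e^{2b}(\xi_f-1)^2\}\leqslant4r^2(f).
$$
In case (a), $nK$ is thus bounded in probability under $\bar\Pi_n$, and tends to zero if $\Delta=0$. For every $n$ and $x>0$,
$$
p(x)\geqslant\bar\Pi_n(K<x)\,\Pi(e^{-nK})\geqslant\bar\Pi_n(K<x)\,e^{-2nx}p(2x).
$$
Taking $n=\lceil L/x\rceil$ gives
$$
\liminf_{x\to0}\frac{p(x)}{p(2x)}\geqslant e^{-2L}\liminf_n\bar\Pi_n(nK<L).
$$
This is positive for large $L$, and iteration gives the polynomial lower bound. When $\Delta=0$, let $L\to0$ instead.

In case (b), fix $\beta\in(\Delta,1/2)$ and take $n=\lfloor(2x)^{-1/(2\beta)}\rfloor$. For small $x$, we have $\bar\Pi_n(K\leqslant2x)\leqslant1/2$. Hence $p(x)e^{-nx}\leqslant e^{-2nx}$, that is $p(x)\leqslant e^{-nx}$. Choosing $\beta$ close to $\Delta$ proves the claim. □

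*Proof of Theorem* 3. (i) Let $\bar m_n(\theta)=E_\theta\{m_n(\bar X)\}$. By (2) and consistency, $\bar m_n(\theta)\to\theta$, boundedly on compact sets. By (3), $D_n=\operatorname{div}\bar m_n$, and this function is continuous. Integration by parts gives the limit of $\int\chi D_n$.

Consequently, for each $k$, the closed set
$$
\{\theta:D_n(\theta)\leqslant d-1/k\text{ for all }n\geqslant k\}
$$
has empty interior. The union of these sets is $\{\Delta<d\}$.

(ii) As noted in §4, the points at which $p$ is slowly varying form a null set. By Corollary 1, every other point of merging belongs, for some $k$, to
$$
F_k=\big\{x:\Pi\{(x-w,x+w)\}\leqslant\exp(-w^{-3})\text{ for all }0<w\leqslant1/k\big\}.
$$
Let $\theta\in F_k$ be a point of merging, and take it as the true value. Lemma A3 provides open intervals $H_n$, of length $Ln^{-1/2}$ and converging to $\theta$, with $\bar\Pi_n(H_n)\geqslant3/4$ for large $n$.

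We have $d\bar\Pi_{n+1}/d\bar\Pi_n\leqslant1/\bar\Pi_n(e^{-K})\to1$. Thus eventually $\bar\Pi_n(H_{n+1})>1/2$, and consecutive intervals intersect. Moreover, for large $n$,
$$
\Pi(H_n)\geqslant\tfrac34\Pi(e^{-nK})\geqslant e^{-n}>\exp(-n^{3/2}/L^3).
$$
Hence $H_n$ contains no point of $F_k$.

The union of the $H_n$ over large $n$ is therefore an open interval which avoids $F_k$ and has $\theta$ as an endpoint. A subset of the line has only countably many points that are isolated on one side. This proves (ii). □

*Proof of Theorem* 4.

*Step* 1: *a splitting move.* For a finite set $A\subset\mathbb R$, write $A\pm x=\{a-x,a+x:a\in A\}$. The *walls* of $A$ are its points together with the midpoints between consecutive points.

Suppose that the points of $A$ are at least $2l$ apart. For $0<\sigma<1$, the midpoints between consecutive points of $A\pm\sigma l$ are exactly the walls of $A$. They do not move with $\sigma$.

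Let $y$ be at distance at least $\zeta>0$ from the walls, and let $a$ be its nearest point in $A$. For $0\leqslant\sigma\leqslant1$, its nearest point in $A\pm\sigma l$ is then $a^*=a+\sigma l\operatorname{sign}(y-a)$. Furthermore,
$$
(y-a')^2-(y-a^*)^2\geqslant2\zeta|a'-a^*|\qquad(a'\in A\pm\sigma l), \tag{A3}
$$
since, for $a'\neq a^*$, the midpoint of $a'$ and $a^*$ lies on or beyond a wall.

*Step* 2: *the segments.* For $j=1,\ldots,d$ and steps $i=0,1,\ldots$, define
$$
A_{0j}=\{0\},\qquad A_{i+1,j}=A_{ij}\pm l_{ij},\qquad T(i+\sigma)=\prod_{j=1}^d(A_{ij}\pm\sigma l_{ij})\quad(0\leqslant\sigma\leqslant1).
$$

The lengths $l_{ij}$ are chosen in stages $k=1,2,\ldots$. The *slow* coordinate of stage $k$ is the first if $k$ is odd and the second if $k$ is even. Let $B_k$ be its set at the start of that stage. With $\eta_0=\delta_0=1$, choose negative powers of two satisfying
$$
\eta_k\leqslant\min(\eta_{k-1},\,2^{-k}/\#B_k),\qquad\delta_k\leqslant\min\{\eta_k^2/(2d),\,\eta_{k-1}\delta_{k-1}\}.
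$$
Stage $k$ consists of $1/\delta_k$ steps. Their length is $\eta_k\delta_k$ in the slow coordinate and $\delta_k$ in every other coordinate.

In each coordinate the lengths are nonincreasing powers of two. By induction, $A_{ij}$ lies in a coset of $2l_{ij}\mathbb Z$, so Step 1 applies. A stage in which a coordinate is not slow extends its range by one in each direction and leaves gaps of at most $2\delta_k$. Later steps preserve that bound on the gaps. Hence
$$
v_y(s)=\tfrac12\operatorname{dist}^2\{y,T(s)\}\to0\qquad(s\to\infty),
$$
uniformly for $y$ in bounded sets.

For a step $i$ in stage $k$, put
$$
N_i=\#T(i+\tfrac12),\qquad c_i=\eta_k^2\delta_k/2,\qquad\zeta_i=\min(\eta_k,\,2^{-i}/N_i).
$$
The sequence $N_i$ is nondecreasing, while $c_i$ and $\zeta_i$ are nonincreasing. Each $A_{ij}$ has at most $N_i$ walls. By the Borel–Cantelli lemma, almost every $\theta$ has the following two properties:

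- for all large $k$, its slow coordinate is at least $3\eta_k$ from $B_k$;
- for all large $i$, each $\theta_j$ is at least $2\zeta_i$ from the walls of $A_{ij}$.

Since $d\geqslant2$, almost every $\theta$ also lies outside $\bigcup_sT(s)$, which is a countable union of segments. Fix a $\theta$ with all three properties.

There is an $i_0$ for which the following holds whenever $i$ is large and $|y-\theta|\leqslant\zeta_{i+1}$. On $[i_0,i+2]$, the point $a_y(s)$ of $T(s)$ nearest to $y$ is continuous in $s$, linear on each step and of speed at most one. Thus $v_y$ is convex on each step. On a step $i'\in[i_0,i+1]$,
$$
c_{i'}\leqslant-v_y'(s)\leqslant1. \tag{A4}
$$
To see the lower bound, suppose that the step belongs to stage $k$. The slow coordinate of $a_y$ moves towards that of $y$ and remains at least $\eta_k$ away from it. It contributes at least $\eta_k^2\delta_k$ to $-v_y'$. Each other coordinate overshoots by at most $\delta_k$, and so contributes at least $-\delta_k^2$. The upper bound holds because both the speed and the distance are at most one.

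*Step* 3: *the prior.* Put $\gamma_i=2^{i+2}N_{i+2}/c_{i+2}$. Define a continuous function $\Psi$ by $\Psi(0)=0$ and
$$
\Psi'(s)=\Lambda_ie^{\gamma_i(s-i)}\qquad(i<s<i+1),
$$
where $\Lambda_0=1$ and, recursively,
$$
\Lambda_i=\gamma_{i-1}^2\zeta_{i+1}^{-3}+4\{\Psi(i)+\Lambda_{i-1}e^{\gamma_{i-1}}\}/c_{i-1}. \tag{A5}
$$
Since $\Lambda_i\geqslant2^iN_i$ for $i\geqslant1$, and $|a|\leqslant d^{1/2}s$ on $T(s)$, we have
$$
\int_0^\infty e^{-\Psi(s)/2}\sum_{a\in T(s)}(1+|a|^2)\,ds<\infty. \tag{A6}
$$
We can therefore define a prior by
$$
\Pi(B)\propto\int_0^\infty e^{-\Psi(s)}\,\#\{T(s)\cap B\}\,ds .
$$
It has no atoms, and its support is $\mathbb R^d$.

*Step* 4: *the posterior variance.* Given a large $n$, choose $i$ with $\Lambda_i\leqslant n<\Lambda_{i+1}$. Let $|y-\theta|\leqslant n^{-1/3}$; by (A5), this radius is at most $\zeta_{i+1}$. Abbreviate $c=c_{i+1}$, $\gamma=\gamma_{i-1}$ and $\zeta=\zeta_{i+1}$. On $H=[i-1,i+2]$, put
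$$
V=\Psi+nv_y,\qquad\kappa=\Psi'/|v_y'|,\qquad\text{so that}\quad V'=|v_y'|(\kappa-n).
$$

Within each step, $|v_y'|$ decreases. At the boundaries between steps, $\kappa$ jumps upwards, by (A4) and (A5). Hence $\log\kappa(s)-\gamma s$ is nondecreasing on $H$. Moreover, $\kappa<n$ on $(i-1,i)$ and $\kappa>n$ on $(i+1,i+2)$. Let $s^*$ be the point at which $\kappa$ crosses $n$, and write $x=|s-s^*|$. Then
$$
\operatorname{sign}(s-s^*)V'(s)\geqslant nc(1-e^{-\gamma x})\geqslant\tfrac12nc\min(\gamma x,1).
$$

Let $\nu$ be the probability measure on $H$ with density proportional to $e^{-V}$. Integration by parts on each side of $s^*$, discarding the nonpositive boundary terms, gives
$$
\nu\{x\min(\gamma x,1)\}\leqslant\frac2{nc},\qquad\nu\{x^3\min(\gamma x,1)\}\leqslant\frac{6\nu(x^2)}{nc}.
$$
Splitting at $x=1/\gamma$, we find
$$
\nu(x^2)\leqslant\frac2{nc\gamma}+\frac{6\gamma}{nc}\,\nu(x^2).
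$$
By (A5), $nc\geqslant12\gamma$ for large $i$. Therefore $\nu(x^2)\leqslant4/(nc\gamma)$.

We use this to bound the posterior second moment about $a_y(s^*)$. By (A3), for $s\in H$ the pair $(s,a)$ has unnormalised posterior weight
$$
e^{-\Psi(s)-n|y-a|^2/2}\leqslant e^{-V(s)}e^{-n\zeta|a-a_y(s)|}.
$$
The normalising constant is at least $\int_He^{-V}ds$. Since $z^2e^{-z}\leqslant1$ for $z\geqslant0$, the contribution of $s\in H$ to the second moment is at most
$$
2N_{i+1}\left\{\frac1{(n\zeta)^2}+\frac4{nc\gamma}\right\}\leqslant\frac{6\cdot2^{-i}}n. \tag{A7}
$$

It remains to treat $s\notin H$. By (A4) and (A5), the normalising constant is also at least
$$
\int_{i-1/2}^ie^{-V}ds\geqslant\tfrac12\exp\{-nv_y(i-1)+nc_{i-1}/4\}. \tag{A8}
$$

For all $s\leqslant i-1$, we have $v_y(s)\geqslant v_y(i-1)$. This follows from (A4) when $s\geqslant i_0$. For $s\leqslant i_0$, it holds for large $n$ because $\theta$ lies outside the compact set $\bigcup_{s\leqslant i_0}T(s)$, whereas $v_y(i-1)\to0$. Since $nc_{i-1}\geqslant n^{1/2}$, (A6) and (A8) bound the contribution of $s<i-1$ by $C\exp(-n^{1/2}/4)$.

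Finally,
$$
\Psi(i+2)\geqslant\Lambda_{i+1}(e^{\gamma_{i+1}}-1)/\gamma_{i+1}\geqslant4n .
$$
The bound in (A8) is at least $e^{-n}/2$. By (A6), the contribution of $s>i+2$ is therefore at most $Ce^{-n}$.

Together with (A7), these estimates show that $n\operatorname{tr}\operatorname{cov}(\Pi_{n,y})\to0$, uniformly over $|y-\theta|\leqslant n^{-1/3}$. The sample mean falls outside this ball with probability $O\{\exp(-n^{1/3}/4)\}$. By (2) and the Cauchy–Schwarz inequality, that event contributes $o(1)$ to (3). Hence $D_n(\theta)\to0$. □
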